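# A short proof of the optimal regret bound for context-lumpable bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual bandit with $S$ contexts and $K$ arms is $r$-lumpable if its matrix of mean rewards has at most $r$ distinct rows. Lee et al. (2023) showed that regret $\widetilde O(\sqrt{r^3(S+K)T})$ is achievable, and Lu and Zhang (2026) improved this to the optimal $\widetilde O(\sqrt{r(S+K)T})$. We prove the optimal bound from two elementary lemmas and one concentration event. Our algorithm has no phases, no clustering or screening stage, and no estimate of the context distribution. The proof applies to every context sequence fixed in advance, and it gives regret $\widetilde O(r\sqrt{(S+K)T})$ when $r$ is unknown. The near-optimal PAC bound follows in a few lines.

## 1 Introduction

Suppose that a service suggests items to returning users, and that the users have only a few distinct tastes. A natural way to share the work of exploration is to keep a public list. Each user tries the listed items, then tries random ones, and posts any item that clearly beats the list.

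> *Does this simple rule already achieve the optimal regret?*

More precisely, there are $S$ contexts (users) and $K$ arms (items). The contexts fall into $r$ unknown blocks, and contexts in the same block have the same mean rewards. Treating the contexts separately gives regret $\widetilde O(\sqrt{SKT})$ over $T$ rounds, where $\widetilde O$ hides polylogarithmic factors. The main theorem of Lee et al. (2023, Theorem 5) is that, for i.i.d. contexts from any unknown distribution, an anytime algorithm that knows $r$ achieves

$$\mathrm{Reg}_T=\widetilde O\big(\sqrt{r^3(S+K)T}\big). \tag{1}$$

We show that the public list achieves (1) with $r$ in place of $r^3$. The reason is short. A random improvement typically overtakes a constant fraction of the arms that are still better than the list, so each block posts only polylogarithmically many arms. Each post accounts for about $K$ trials spent finding it and $\widetilde O(S)$ trials spent reviewing it.

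### 1.1 Related works

Bandits with hidden groups of contexts were studied by Maillard and Mannor (2014), by Gentile et al. (2014) under a separation condition, and by Pal et al. (2023) under incoherence conditions. Lee et al. (2023) proved (1) without such conditions, by combining phased elimination with repeated clustering. They also proved matching upper and lower PAC bounds, up to logarithms.

The closest work is that of Lu and Zhang (2026), who first obtained $\widetilde O(\sqrt{r(S+K)T})$. Theirs is the simplest earlier proof we know. Their algorithm avoids clustering, but each of its phases estimates a baseline, explores, screens candidate arms across all contexts, and updates a policy. The analysis uses seven lemmas for uniform contexts and then extends to almost-uniform ones. General distributions are handled by estimating the context frequencies and running one copy of the algorithm per frequency bucket.

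Both earlier proofs make the contexts advance together, so both must control how often each context arrives. We let every context run on its own clock. This removes the phases, the screening, the arrival bounds and the bucketing.

Several ingredients are borrowed:

- Random arm assignments, a shared candidate set, and the division of samples among accuracy levels come from Lee et al. (2023). A similar division appears in Auer et al. (2019).
- Lu and Zhang (2026) used a candidate set for regret minimization and stopped arms early against a baseline. Lemma 3(a) is essentially their calculation of the cost of such a test.
- Sharing random probes on a billboard goes back at least to Awerbuch et al. (2005); see also Alon et al. (2009).
- That random improvements shrink the rank geometrically is the classical argument for randomized minimum finding (see, e.g., Dürr and Høyer, 1996).

Our contribution is the posting rule and its analysis in Lemma 4, which makes this last argument work for noisy trials that overlap in time. The proofs use no result from the papers above.

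## 2 Notation and problem definition

Write $[n]=\{1,\dots,n\}$. The mean reward of arm $j\in[K]$ in context $i\in[S]$ is $A(i,j)=\mu(g(i),j)$, where $g:[S]\to[r]$ and $\mu:[r]\times[K]\to\mathbb R$ are unknown. We call $g(i)$ the *block* of $i$ and put $A^\star(i)=\max_jA(i,j)$. All gaps $A^\star(i)-A(i,j)$ are at most $1$. This normalization is implicit in Lee et al. (2023) and explicit in Lu and Zhang (2026).

In round $t$ the learner sees a context $i_t$, plays an arm $j_t$, and receives $A(i_t,j_t)+\eta_t$. We call this round a *visit* to $i_t$. Given everything that precedes the reward, including the learner's random draws, the noise satisfies $\mathbb E[e^{\lambda\eta_t}\mid\text{past}]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$. The regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(A^\star(i_t)-A(i_t,j_t)\big).$$

In the *i.i.d. model* of the earlier papers, each $i_t$ is drawn from an unknown distribution $\nu$, independently of the past. A policy $\pi:[S]\to[K]$ is then *$\varepsilon$-optimal* if $\sum_i\nu(i)\big(A^\star(i)-A(i,\pi(i))\big)\le\varepsilon$.

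We bound the regret for an arbitrary *fixed* context sequence that is unknown to the learner. This covers the i.i.d. model by conditioning on the sequence. Indeed, the contexts after round $t$ are independent of everything up to round $t$, so the conditioning preserves the noise assumption.

## 3 Regret Minimization in Context-lumpable Bandits

The algorithm has two parameters, an integer $H\ge0$ and a confidence width $\beta\ge2\sqrt{\ln(2T)}$. Put

$$M=2^H,\qquad L=H+1,\qquad \gamma_h=\beta\,2^{-h}\quad(0\le h\le H).$$

The only shared object is a list $W$ of arms. Each context $i$ also keeps an incumbent arm $\pi(i)$ and a lower confidence bound $\ell(i)$ on its mean. We describe the three parts of the algorithm in turn.

**Timetable.** Each context cuts its own visits into consecutive *trials*. A trial of *level* $h$ lasts exactly $4^h$ visits. The context repeats the following *cycle*: $M$ trials of level $0$, then $M/2$ trials of level $1$, and so on, ending with one trial of level $H$. Trials of different contexts overlap in time. The rounds that make up each trial depend only on the context sequence.

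**Testing an arm (Steps 1 and 2).** Each trial tests one arm. A context tests every listed arm once at every level, and it uses its other trials on random arms. If the tested arm is shown to be worse than $\ell(i)$, the incumbent is played for the rest of the trial.

**Posting (Step 3).** A random arm is posted if it clearly beats $\ell(i)$, provided that the list did not change during the test. This proviso stops many contexts from posting the same improvement at once.

> **Algorithm 1: Review, probe and post**
>
> Initialize $W\leftarrow(1)$, and set $\pi(i)\leftarrow1$ and $\ell(i)\leftarrow-\infty$ for all $i$. A level-$h$ trial of context $i$ runs as follows.
>
> **Step 1. Choose (at the first visit).** If $i$ has not yet reviewed every entry of $W$ at level $h$, let $j$ be the first unreviewed entry, and call the trial a *review*. Otherwise draw $j$ uniformly from $[K]$, and call the trial a *probe*.
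>
> **Step 2. Play.** Play $j$ until the trial ends or $\hat\mu+\beta/\sqrt n<\ell(i)$, where $\hat\mu$ is the average of the $n\ge1$ rewards from $j$ in this trial. Play $\pi(i)$ at any remaining visits. Put $z=\hat\mu-\beta/\sqrt n$ for the final $\hat\mu$ and $n$.
>
> **Step 3. Update (after the last visit).**
> - *Review:* if $z>\ell(i)$, set $\pi(i)\leftarrow j$ and $\ell(i)\leftarrow z$.
> - *Probe:* call it *fresh* if $W$ has not changed since its Step 1, and *stale* otherwise. If it is fresh and $z>\ell(i)+3\gamma_h$, *post* $j$ by appending it to $W$.

We can now state the main theorem. It is proved in Appendix A.

**Theorem 1.** *Let the contexts be any fixed sequence, or i.i.d. from any distribution. Take $\beta=2\sqrt{\ln(2T)}$, and let $M$ be the largest power of two not exceeding $\max\{1,\sqrt{T/(r(S+K))}\}$. Then Algorithm 1 satisfies*

$$\mathrm{Reg}_T=O\Big(\sqrt{r(S+K)T}\;\ln^{5/2}(2T)\,\ln(2K)\Big).$$

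*If $M$ is chosen as though $r=1$, the bound grows by a factor of $\sqrt r$. Both bounds hold without knowledge of $T$ if the algorithm is restarted on intervals of lengths $1,2,4,\dots$*

Theorem 1 contains (1) and matches the rate of Lu and Zhang (2026), although our logarithmic factor is larger than the one they prove for uniform contexts. Even the version that does not know $r$ implies (1). Removing the knowledge of $r$ was posed as an open direction by Lee et al. (2023).

## 4 From Regret Minimization to PAC Learning

Let $\varepsilon,\delta\in(0,1)$, and set

$$T=\lceil r(S+K)/\varepsilon^2\rceil,\qquad m=\lceil\log_2(2/\delta)\rceil,\qquad\beta=2\sqrt{\ln(2mT/\delta)}.$$

Run Algorithm 1 from scratch $m$ times, for $T$ rounds each, with $M$ as in Theorem 1. For each context $i$, let $\pi^{\rm out}(i)$ be the final incumbent of the run with the largest final $\ell(i)$.

**Theorem 2.** *In the i.i.d. model with any $\nu$, this procedure uses $O(r(S+K)\ln(2/\delta)/\varepsilon^2)$ samples. With probability at least $1-\delta$, the policy $\pi^{\rm out}$ is $\widetilde O(\varepsilon)$-optimal.*

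This recovers Theorem 2 of Lee et al. (2023). As in their result, the factor hidden in $\widetilde O(\varepsilon)$ grows like $\sqrt{\ln(1/\delta)}$ as $\delta\to0$. The proof is in Appendix B.

## 5 Conclusions and Future Directions

A public list of random improvements gives the optimal regret and sample complexity for context-lumpable bandits, up to logarithmic factors. Lee et al. (2023) asked about adversarial contexts, and Theorem 1 answers this for an oblivious adversary. Our proof does not cover an adversary who reacts to the arms played, since Lemma 4 needs the timetable to be independent of those arms. We also leave open whether the extra factor $\sqrt r$ is necessary when $r$ is unknown.

## A Proofs for Section 3

We state two lemmas and deduce the theorem in Section A.1. The lemmas are proved in Sections A.2 and A.3.

### A.1 Proof of Theorem 1

Fix the context sequence, and hence the timetable. Let $\mathcal E$ be the event that, for every trial and every $n$ that it reaches by round $T$, the noise of its first $n$ visits sums to at most $\beta\sqrt n$ in absolute value. There are $T$ such sums, each over a fixed set of rounds. The subgaussian tail bound therefore gives

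$$\mathbb P(\mathcal E^c)\le2Te^{-\beta^2/2}\le\frac1{2T}. \tag{2}$$

Let $d_t$ be the value of $A^\star(i_t)-\ell(i_t)$ at the start of round $t$, clipped to $[0,1]$. Let $V_b=\max_{j\in W}\mu(b,j)$ be the current value of the list for block $b$. Both $\ell(i)$ and $V_b$ are nondecreasing in time.

For a level-$h$ probe in block $b$ that begins when $V_b=v$, define its set of *decisive* arms as

$$D=\{j:\mu(b,j)>v+5\gamma_h\}.$$

The first lemma describes a single trial.

**Lemma 3.** *The following hold on $\mathcal E$.*

*(a) The regret of a level-$h$ trial, complete or not, is at most $3\beta2^h$ plus the sum of $d_t$ over its rounds.*

*(b) In a fresh level-$h$ probe of a context $i$ in block $b$, begun when $V_b=v$, we have $v-2\gamma_h\le\ell(i)\le v$. Its arm $j$ is posted if $j\in D$, and only if $\mu(b,j)>v+\gamma_h$.*

The second lemma says that the list stays short and that each entry is found quickly. Let $N$ be the final length of $W$, and let $Y$ be the number of fresh probes with $D\ne\emptyset$.

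**Lemma 4.** *We have $\mathbb E[Y\mathbf 1_{\mathcal E}]\le K\,\mathbb EN$ and $\mathbb EN\le4+10rL(1+\log_{3/2}K)$.*

*Proof of Theorem 1.* Level $h$ takes $2^hM$ visits in each cycle. So levels $0,\dots,h$ together take fewer than $2^{h+1}M$ visits, and a cycle has between $M^2$ and $2M^2$ visits.

**The cost of testing.** The contexts begin at most $T/M^2+S$ cycles in total, and the sum of $2^h$ over the trials of one cycle is $LM$. By Lemma 3(a), the regret on $\mathcal E$ is at most

$$3\beta L\Big(\frac TM+SM\Big)+\sum_{t=1}^Td_t. \tag{3}$$

**The cost of waiting.** We bound $\sum_td_t$ on $\mathcal E$. Call a completed trial *conclusive* if it is a fresh probe with $D=\emptyset$. Once context $i$ has had a conclusive trial of level $h$, Lemma 3(b) gives $A^\star(i)-\ell(i)\le7\gamma_h$ from then on.

Let $x_{i,h}$ be the number of completed level-$h$ trials of $i$ that are not conclusive. Each entry of $W$ is reviewed at most $SL$ times, and its arrival makes at most $S$ probes stale. Hence

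$$\sum_{i,h}x_{i,h}\le2SLN+Y.$$

The $(x+1)$-st level-$h$ trial of a context is preceded by at most $x2^h/M$ whole cycles. It therefore ends within the first $2^{h+1}M(x+1)$ visits to that context. If the first $x_{i,h}+1$ level-$h$ trials of $i$ are all completed, one of them is conclusive. So at most $2^{h+1}M(x_{i,h}+1)$ visits to $i$ have $d_t>7\gamma_h$.

Since $d_t\le1\le7\gamma_0$ and $\gamma_{h-1}-\gamma_h=\gamma_h$, we have

$$d_t\le7\gamma_H+\sum_{h=1}^H7\gamma_h\mathbf 1\{d_t>7\gamma_h\}.$$

Summing over $t$ gives

$$\sum_{t=1}^Td_t\le\frac{7\beta T}M+14\beta M\sum_{i,h}(x_{i,h}+1)\le\frac{7\beta T}M+14\beta M\,(3SLN+Y). \tag{4}$$

**Conclusion.** By (2), the event $\mathcal E^c$ contributes at most $1/2$ to each of $\mathrm{Reg}_T$ and $\mathbb E\sum_td_t$. Combining (3), (4) and Lemma 4, for all admissible $H$ and $\beta$ we get

$$\max\Big\{\mathrm{Reg}_T,\ \mathbb E\sum_{t=1}^Td_t\Big\}=O\Big(\beta L^2\ln(2K)\Big(\frac TM+r(S+K)M\Big)\Big). \tag{5}$$

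If $T<r(S+K)$, the trivial bound $\mathrm{Reg}_T\le T$ suffices. Otherwise the stated choice of $M$ gives $L=O(\ln(2T))$ and $T/M+r(S+K)M\le3\sqrt{r(S+K)T}$. If $M$ is tuned for $r=1$, this last bound becomes $3r\sqrt{(S+K)T}$.

With restarts, the bounds for the intervals sum geometrically. The final, truncated interval costs no more than a full one, because gaps are nonnegative. ∎

### A.2 Proof of Lemma 3

The tested arm $j$ occupies the first visits of its trial. So on $\mathcal E$ we have $|\hat\mu-A(i,j)|\le\beta/\sqrt n$ throughout Step 2. In a completed trial, either the stopping condition was met or $n=4^h$. Hence, with $\ell(i)$ taken before the update,

$$z\le A(i,j)\le\max\{\ell(i),\,z+2\gamma_h\}. \tag{6}$$

The incumbent always belongs to $W$, so the left inequality gives

$$\ell(i)\le A(i,\pi(i))\le V_{g(i)}\quad\text{at all times}. \tag{7}$$

(a) During the trial $\ell(i)$ is constant, and so $d_t$ equals a constant $d$. By (7), each play of the incumbent costs at most $d$. The first play of $j$ costs at most $1$.

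If $j$ is played $n\ge2$ times, then it was not stopped after $n-1$ plays. Thus $A(i,j)\ge\ell(i)-2\beta/\sqrt{n-1}$. As gaps are at most $1$, each of the other $n-1$ plays costs at most $d+2\beta/\sqrt{n-1}$. In all cases, the total cost in excess of $d$ per round is at most $1+2\beta\sqrt{n-1}\le3\beta2^h$.

(b) Context $i$ has reviewed every entry $w$ of $W$ at level $h$. By (6), each such review left $\ell(i)\ge A(i,w)-2\gamma_h$. Together with (7), this gives $v-2\gamma_h\le\ell(i)\le v$.

If $j$ is posted, then $\mu(b,j)\ge z>\ell(i)+3\gamma_h\ge v+\gamma_h$.

If $j\in D$, then $\mu(b,j)>\ell(i)$, so (6) gives $z\ge\mu(b,j)-2\gamma_h>v+3\gamma_h\ge\ell(i)+3\gamma_h$. Hence $j$ is posted. ∎

### A.3 Proof of Lemma 4

Let $R_b(x)=|\{j:\mu(b,j)>x\}|$. For a probe in block $b$ begun when $V_b=v$, call an arm $j$ *weak* if

$$\mu(b,j)>v\qquad\text{and}\qquad R_b(v)-R_b(\mu(b,j))\le|D|/2.$$

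The difference in the second condition counts the arms with mean in $(v,\mu(b,j)]$. For the best weak arm, this count includes every weak arm. So there are at most $|D|/2$ weak arms. Call a post *weak* if its arm is weak for the probe that posted it, and *strong* otherwise.

**There are few strong posts.** Work on $\mathcal E$, and fix a block $b$ and a level $h$. Let $v_1,\dots,v_q$ be the values of $V_b$ just before the successive strong posts made from block $b$ at level $h$. By Lemma 3(b), $v_{n+1}>v_n+\gamma_h$ and $R_b(v_q)\ge1$. The $n$-th of these posts is strong and its arm has mean at most $v_{n+1}$. So whenever $n+5\le q$,

$$R_b(v_n)-R_b(v_{n+5})\ \ge\ \tfrac12R_b(v_n+5\gamma_h)\ \ge\ \tfrac12R_b(v_{n+5}).$$

Thus $R_b(v_{n+5})\le\frac23R_b(v_n)$. Since $R_b(v_1)\le K$, we get $q\le5(1+\log_{3/2}K)$. Summing over $b$ and $h$, the number of strong posts on $\mathcal E$ is at most

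$$F=5rL(1+\log_{3/2}K).$$

**From one post to the next.** We may assume that the learner draws an independent uniform arm $U_t$ in every round $t$, and uses it if a probe begins in that round.

Fix $e\ge1$. On the event $N\ge e$, condition on the history through the round $s$ in which $W$ reaches length $e$, with $s=0$ for $e=1$. We do not condition on $\mathcal E$.

Consider the trials that begin after round $s$, end by round $T$, and would be probes if $W$ never changed again. Number them $k=1,2,\dots$ in the order in which they end. This sequence is determined by the conditioning. Indeed, the timetable is fixed, and while $W$ is unchanged each context performs its outstanding reviews at each level and then probes, whatever rewards it sees.

The decisive set $D_k$ and the weak arms of trial $k$, computed from the present $W$, are also determined. The fresh probes that actually occur while $W$ has length $e$ form an initial segment of this sequence.

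Let $J_k=U_t$, where $t$ is the first round of trial $k$. These rounds are distinct and later than $s$, so the $J_k$ are independent and uniform. Let $p_k$ be the probability that $J_{k'}\notin D_{k'}$ for all $k'<k$. Then

$$\sum_kp_k\frac{|D_k|}K=\mathbb P(J_k\in D_k\text{ for some }k)\le1. \tag{8}$$

On $\mathcal E$, a fresh probe of a decisive arm is posted. So trial $k$ can be a fresh probe at list length $e$ only if $J_{k'}\notin D_{k'}$ for all $k'<k$. With (8), this has two consequences.

1. If $Y_e$ counts the fresh probes at list length $e$ with a nonempty decisive set, then the conditional expectation of $Y_e\mathbf 1_{\mathcal E}$ is at most $\sum_{k:D_k\ne\emptyset}p_k\le K$.
2. The conditional probability that $\mathcal E$ holds and entry $e+1$ is added by a weak post is at most $\sum_kp_k|D_k|/(2K)\le1/2$.

**Summing over $e$.** Since $\sum_e\mathbb P(N\ge e)=\mathbb EN$, the first consequence gives $\mathbb E[Y\mathbf 1_{\mathcal E}]\le K\,\mathbb EN$.

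If $Z$ is the number of weak posts, the second gives $\mathbb E[Z\mathbf 1_{\mathcal E}]\le\frac12\mathbb EN$. On $\mathcal E$ we have $N\le1+F+Z$, and in all cases $N\le T+1\le2T$. By (2),

$$\mathbb EN\le1+F+\tfrac12\mathbb EN+1,$$

and so $\mathbb EN\le2F+4$. ∎

## B Proof of Theorem 2

For one run, let $d(i)$ be the final value of $A^\star(i)-\ell(i)$, clipped to $[0,1]$, and put $G=\sum_i\nu(i)d(i)$. The bounds $\ell(i)$ never decrease and $i_t$ is independent of the past, so $\mathbb EG\le\mathbb Ed_t$ for every $t$. Averaging over $t$ and using (5) gives $\mathbb EG\le\varepsilon'$ for a number

$$\varepsilon'=O\big(\beta L^2\ln(2K)\,\varepsilon\big)=\widetilde O(\varepsilon).$$

This also holds conditionally on the earlier runs. By Markov's inequality, the probability that all $m$ runs have $G>2\varepsilon'$ is at most $2^{-m}\le\delta/2$. By (2), the probability that $\mathcal E$ fails in some run is at most $2mTe^{-\beta^2/2}\le\delta/2$.

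Outside these two events, (7) shows that $A(i,\pi^{\rm out}(i))$ is at least the final $\ell(i)$ of every run. The gap of $\pi^{\rm out}$ at $i$ is therefore at most the $d(i)$ of every run. Taking a run with $G\le2\varepsilon'$ shows that $\pi^{\rm out}$ is $2\varepsilon'$-optimal. The procedure uses $mT$ samples, as claimed. ∎
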